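\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[a4paper,margin=2.7cm]{geometry}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{rem}[theo]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\crit}{\operatorname{crit}}
\newcommand{\op}{\mathrm{op}}

\title{Unbiased risk estimation attains the covariance oracle\\ for every distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the selection of a projection estimator of a covariance by Unbiased Risk Estimation (U.R.E.) or by leave-one-out cross-validation. For nested models, we prove that the risk of the selected estimator is at most a universal constant times the sum of $\|\Sigma\|^2/n^2$ and the expected loss of the best model in hindsight. The only assumption on the centred observations is that their covariance $\Sigma$ exists. The constant depends neither on their law, nor on the dimension, nor on the models. No estimator can improve the order of the remainder. For commuting models, the worst-case price of U.R.E.\ is linear in the width of the collection, and for two non-commuting models it can be unbounded. The proof rests on a self-normalized maximal inequality for non-negative definite random matrices.
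\end{abstract}

\section{Introduction}

The covariance of a process observed at $p$ points is often estimated by projecting the observed paths onto a few basis functions and taking the empirical covariance of the projections. The result is automatically non-negative definite, and its definition requires neither Gaussianity nor stationarity. The difficulty is to choose the functions from the data while keeping this generality.

Let $x_1,\dots,x_n\in\R^p$ be independent copies of a centred vector $x$ with covariance $\Sigma$, and let $S=n^{-1}\sum_i x_ix_i^\top$. A model $m$ in a collection $\mathcal M$ gives an orthogonal projection $\Pi_m$ and an estimator $\hat\Sigma_m=\Pi_mS\Pi_m$. Lescornel, Loubes and Chabriac \cite{LLC} select $\hat m$ by minimizing an unbiased estimator of the Frobenius risk, in the manner of \cite{Mal,Ste}. Under fourth moments they prove, for all $A>0$,
\begin{equation}\label{eq:old}
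\E\|\hat\Sigma_{\hat m}-\Sigma\|^2\le(1+A^{-1})\min_{m\in\mathcal M}\E\|\hat\Sigma_m-\Sigma\|^2+(4+A)\frac{\tr\Phi}{n},
\end{equation}
where $\Phi$ is the covariance matrix of $vec(xx^\top)$. However, $\tr\Phi/n$ is exactly the risk of $S$. So \eqref{eq:old} cannot show that selecting a model is ever better than not projecting at all, and it leaves open whether U.R.E.\ follows the oracle when the oracle is useful.

The sharper results we know of need stronger assumptions. For the quadratic risk, Bigot, Biscay, Loubes and Mu\~niz-Alvarez \cite{BBLM} use more than eight moments and a penalty involving the unknown $\Phi$. Biscay, Lescornel and Loubes \cite{BLL} estimate the penalty, using more than twelve moments and a sample size above a threshold that depends on the law. Both papers allow non-nested models, with remainders that involve these moments and sums over the collection. Li and Zou \cite{LZ} prove the optimality of U.R.E.\ for banding Gaussian data over classes of bandable matrices. Boileau et al.\ \cite{BHLD} treat cross-validation for bounded data, with a remainder of order $p^2\log|\mathcal M|/n$. For heavy tails, one usually replaces $S$ by a robust estimator, as in \cite{Min,MZ}, and the guarantees there still involve fourth moments.

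In this paper we show that, for nested models, U.R.E.\ needs no modification and no such assumption. There is a numerical constant $C$ such that, for all $n\ge2$, all $p$, all nested collections and \emph{all laws with $\E\|x\|^2<\infty$},
\begin{equation}\label{eq:new}
\E\|\hat\Sigma_{\hat m}-\Sigma\|^2\le C\left(\E\Big[\min_{m\in\mathcal M}\|\hat\Sigma_m-\Sigma\|^2\Big]+\frac{\|\Sigma\|^2}{n^2}\right).
\end{equation}
The minimum is inside the expectation, so the benchmark knows both $\Sigma$ and the sample. The bound is informative even when every non-zero candidate has infinite risk, that is, when the risks that U.R.E.\ was designed to estimate do not exist.

Inequality \eqref{eq:new} is false for the estimation of a mean, even a Gaussian one. If the mean is zero and the null model is a candidate, the right-hand side vanishes, whereas U.R.E.\ selects a larger model with positive probability. Hence \eqref{eq:new} cannot be obtained by viewing the $x_ix_i^\top$ as arbitrary vectors. Our proof uses their positivity. Roughly speaking, a very noisy model is selected only if two halves of the sample make large and similar errors in it. Such errors are essentially non-negative definite, so they cannot cancel in expectation. They account for a part of $\Sigma$ that a typical sample misses, and the oracle pays for this part too. The main work is to make this argument simultaneously for all models and all sizes of error, without losing a logarithm.

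Section~\ref{sec:frame} fixes the framework and the matrix notation. Section~\ref{sec:approach} describes the estimators and the selection rule. Section~\ref{sec:ure} contains the oracle inequalities. The examples of Section~\ref{sec:ex} show that the remainder and the conditions on the models cannot be dropped. The proofs of the results of Sections~\ref{sec:approach} and~\ref{sec:ure} are in the Appendix.

\section{The statistical framework}\label{sec:frame}

We observe $n\ge2$ independent copies $X_i$ of a centred real process at fixed points $t_1,\dots,t_p$, and we put $x_i=(X_i(t_1),\dots,X_i(t_p))^\top$. Unless stated otherwise, we only assume that $\E\|x\|^2<\infty$. As in \cite{BBLM,LLC}, we write
\[
x_ix_i^\top=\Sigma+U_i,\qquad Z=S-\Sigma=\frac1n\sum_{i=1}^nU_i .
\]
The $U_i$ are i.i.d.\ and centred, but they need not be square integrable.

For matrices, $\langle A,B\rangle=\tr(AB^\top)$, $\|A\|$ is the Frobenius norm and $\|A\|_\op$ is the operator norm. We write $A\preceq B$ if $B-A$ is symmetric and non-negative definite. All projections are orthogonal, and $P^\perp=I_p-P$. The letter $C$ stands for numerical constants, and $0/0=0$. The following standard facts will be used freely.

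\begin{prop}\label{prop:alg}
Let $A,B\succeq0$ and let $P$ be a projection. Then $\langle A,B\rangle\ge0$, and $A\preceq B$ implies $\|A\|\le\|B\|$. Moreover,
\begin{gather}
\langle PAP,B\rangle=\|A^{1/2}PB^{1/2}\|^2,\label{eq:sqrt}\\
A\preceq2\,(PAP+P^\perp AP^\perp).\label{eq:pinch}
\end{gather}
\end{prop}

\section{Model selection approach}\label{sec:approach}

Given functions $(g_\lambda)_{\lambda\in\Lambda}$ and a finite set $m\subset\Lambda$, let $\Pi_m$ be the projection onto the span of the vectors $(g_\lambda(t_j))_{j\le p}$, $\lambda\in m$. The \emph{null model} is the one with $\Pi_m=0$. For any $p\times p$ matrix $A$ we set
\[
A_m=\Pi_mA\Pi_m .
\]
The map $A\mapsto A_m$ is a projection of the space of matrices, and $\hat\Sigma_m=S_m$. With $b_m=\|\Sigma-\Sigma_m\|$, the loss of $\hat\Sigma_m$ is
\[
L(m)=\|\hat\Sigma_m-\Sigma\|^2=b_m^2+\|Z_m\|^2 .
\]
For a finite collection $\mathcal M$ we consider two benchmarks,
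\[
L^*=\min_{m\in\mathcal M}L(m),\qquad R^*=\min_{m\in\mathcal M}\E L(m),\qquad\text{so that }\E L^*\le R^*\le\infty .
\]

The collection is \emph{nested} if the ranges of the $\Pi_m$ are totally ordered by inclusion. This is the case for $m=\{1,\dots,k\}$, $k=0,1,2,\dots$, whatever the functions $g_\lambda$, and it covers all the examples of \cite{LLC}. The collection is \emph{commuting} if the $\Pi_m$ commute, as happens for arbitrary subsets of a family that is orthogonal on the design. Its \emph{width} $w$ is the least number of nested collections needed to cover it.

For $\theta>0$, let $\hat m$ be any measurable minimizer over $\mathcal M$ of
\[
\crit(m)=\|S-\hat\Sigma_m\|^2+(1+\theta)\frac{\hat\gamma_m^2}{n},\qquad
\hat\gamma_m^2=\frac1{n-1}\sum_{i=1}^n\|(x_ix_i^\top)_m-\hat\Sigma_m\|^2 .
\]
The U.R.E.\ rule of \cite{LLC} is the case $\theta=1$.

\begin{rem}
The penalties of \cite{BLL} are also multiples of $\hat\gamma_m^2/n$. Leave-one-out cross-validation is the case $\theta=n/(n-1)$, as in density estimation \cite{AL}. Indeed, if $S^{(i)}$ is computed without $x_i$, then $x_ix_i^\top-S^{(i)}=\frac n{n-1}(x_ix_i^\top-S)$, which gives
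\[
\frac1n\sum_i\|x_ix_i^\top-S^{(i)}_m\|^2=\frac1n\sum_i\|x_i\|^4-\|S_m\|^2+\frac{2n-1}{n-1}\,\frac{\hat\gamma_m^2}{n}.
\]
\end{rem}

From now on, $C_\theta$ stands for constants that depend only on $\theta$ and are bounded on compact subsets of $(0,\infty)$. The behaviour of $\hat m$ is governed by
\[
W_m=\frac1{n(n-1)}\sum_{i\ne j}\langle(U_i)_m,(U_j)_m\rangle,\qquad
\Xi_\varepsilon=\max_{m\in\mathcal M}\big(|W_m|-\varepsilon\|Z_m\|^2\big)_+ .
\]

\begin{prop}\label{prop:det}
For every model $m$,
\begin{equation}\label{eq:crit}
\crit(m)=\|S\|^2-\|\Sigma\|^2+b_m^2+\theta\|Z_m\|^2-2\langle\Sigma_m,Z\rangle-(1+\theta)W_m .
\end{equation}
If $\mathcal M$ is commuting and $\varepsilon=\min(1,\theta)/(4+4\theta)$, then $L(\hat m)\le C_\theta(L^*+\Xi_\varepsilon)$.
\end{prop}

In $\Xi_\varepsilon$, the statistic $W_m$ is compared with the realized error $\|Z_m\|^2$, and not with its expectation. This is why we shall never need $\hat\gamma_m^2$ to concentrate.

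\section{Oracle inequalities for the U.R.E.\ method}\label{sec:ure}

We begin with the probabilistic core of the paper. For independent copies $H,H'$ of a random matrix, we have $\E\langle H_m,H_m'\rangle=\|(\E H)_m\|^2\le\|\E H\|^2$ for each fixed $m$. If $H\succeq0$, a bound of the same order holds for the maximum over all the models in which $H$ and $H'$ resemble each other.

\begin{prop}\label{prop:max}
Let $H,H'$ be i.i.d., integrable, non-negative definite random matrices, and let $\mathcal M$ be nested. Then
\[
\E\max_{m\in\mathcal M}\frac{\langle H_m,H_m'\rangle^5}{\big(\|H_m\|^2+\|H_m'\|^2\big)^4}\le5000\,\|\E H\|^2 .
\]
\end{prop}

The right-hand side involves the norm of the mean, which can be far smaller than the mean of the norm. We deduce that a single projection that works well on most samples controls $\Xi_\varepsilon$ in expectation, however noisy the models of $\mathcal M$ are.

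\begin{prop}\label{prop:key}
Let $\mathcal M$ be nested and let $P$ be a projection commuting with every $\Pi_m$. Suppose that $\rho>0$ satisfies
\begin{equation}\label{eq:hyp}
\rho\ge\|\Sigma\|/n\qquad\text{and}\qquad\Prob\big(\|PSP-\Sigma\|>\rho\big)\le1/100 .
\end{equation}
Then $\E\,\Xi_\varepsilon\le C\varepsilon^{-4}\rho^2$ for all $0<\varepsilon\le1$.
\end{prop}

We can now state the main result.

\begin{theo}\label{th:main}
Let $n\ge2$, $\theta>0$ and $\E\|x\|^2<\infty$. If $\mathcal M$ is nested, then
\[
\E\|\hat\Sigma_{\hat m}-\Sigma\|^2\le C_\theta\left(\E L^*+\frac{\|\Sigma\|^2}{n^2}\right).
\]
More generally, if $\mathcal M$ is commuting and has width $w$, then
\[
\E\|\hat\Sigma_{\hat m}-\Sigma\|^2\le C_\theta\,w\left(\min\{R^*,\,w\,\E L^*\}+\frac{\|\Sigma\|^2}{n^2}\right).
\]
\end{theo}

In particular, U.R.E.\ and leave-one-out cross-validation satisfy \eqref{eq:new}. No relation between $n$ and $p$ is required, so the method applies in the regime $p\gg n$, which was set aside in \cite{LLC}. For instance, let $x$ be Gaussian with $\Sigma=\operatorname{diag}(j^{-\alpha})_{j\le p}$ and $1/2<\alpha<1$, and let the models keep the first $k$ coordinates, $k\le p$. The choice $k=\min(n,p)$ shows that the risk of U.R.E.\ is $O(n^{1-2\alpha})$, uniformly in $p$. The remainder in \eqref{eq:old} is of order $p^{2-2\alpha}/n$.

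Since the benchmark is the best model in hindsight, the theorem also shows that selection alone protects against heavy tails.

\begin{cor}\label{cor:rate}
If $\mathcal M$ is nested and contains the null model, then for all $1\le q\le2$,
\[
\E\|\hat\Sigma_{\hat m}-\Sigma\|^2\le C_\theta\min_{m\in\mathcal M}\left\{\|\Sigma-\Sigma_m\|^2+\frac{\|\Sigma\|^{2-q}\,\E\|\Pi_mx\|^{2q}}{n^{q-1}}\right\}.
\]
If in addition $\Pi_m=I_p$ for some $m$, the risk tends to $0$ as $n\to\infty$ for every law with a covariance.
\end{cor}

This applies, for example, to a non-degenerate multivariate Student law with three degrees of freedom, for which every non-null $\hat\Sigma_m$ has infinite risk.

The constant that our proof gives in Theorem~\ref{th:main} is very large, and we have not tried to optimize it. When fourth moments exist, the following simpler result has a leading constant close to one. It replaces the trace of $\Phi$ in \eqref{eq:old} by its largest eigenvalue, up to a logarithm. It is an analogue of Kneip's theorem on ordered smoothers \cite{Kne}.

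\begin{prop}\label{prop:sharp}
Let $\theta=1$, $\E\|x\|^4<\infty$ and $\Phi\neq0$, and let $\mathcal M$ be nested. For all $0<\varepsilon\le1$,
\[
\E\|\hat\Sigma_{\hat m}-\Sigma\|^2\le(1+\varepsilon)\,\E L^*+\frac{C}{\varepsilon^3}\,\frac{\|\Phi\|_\op}{n}\,\log\left(2+\frac{\tr\Phi+n\|\Sigma\|^2}{\|\Phi\|_\op}\right).
\]
\end{prop}

\section{Examples}\label{sec:ex}

The following examples mark the limits of Theorem~\ref{th:main}. The first one concerns all estimators, and the others concern U.R.E., that is, $\theta=1$. Throughout, $\zeta$ is a uniform random sign, independent of the other variables.

\subsubsection*{Example 1}

No estimator has a remainder of smaller order than $\|\Sigma\|^2/n^2$, even with the weaker benchmark $R^*$. We use the two-point argument of Brown and Low \cite{BL}.

Fix $K\ge1$. Put $a=4\sqrt K$ and $h=e^{-a^2}$, let $n\ge a^2$, and put $\delta=\sqrt{h/n}$. Take $p=2$ and the nested models $\R e_1$ and $\R^2$. Let $x=\zeta\,(1,\delta s)^\top$, where $s=\pm1$ has mean $0$ under $\Prob_0$ and mean $\mu=a/\sqrt n$ under $\Prob_1$. We claim that every estimator $\tilde\Sigma$ satisfies, under one of these two laws,
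\[
\E\|\tilde\Sigma-\Sigma\|^2\ge KR^*+\frac{h^2}{4}\,\frac{\|\Sigma\|^2}{n^2}.
\]
In both cases $\|\Sigma\|\le2$. Under $\Prob_0$, we have $\Sigma_{12}=0$ and the first model has risk $\delta^4$. Under $\Prob_1$, we have $\Sigma_{12}=\delta\mu$ and the second model has risk at most $2\delta^2/n$. If the claim failed, we would get
\[
\E_0\tilde\Sigma_{12}^2\le2Kh^2/n^2,\qquad\E_1(\tilde\Sigma_{12}-\delta\mu)^2\le3Kh/n^2 .
\]
The likelihood ratio of the sample has second moment $(1+\mu^2)^n\le1/h$ under $\Prob_0$. By the Cauchy--Schwarz inequality,
\[
\frac{4\sqrt{Kh}}n=\delta\mu\le\E_1|\tilde\Sigma_{12}|+\E_1|\tilde\Sigma_{12}-\delta\mu|\le(\sqrt2+\sqrt3)\frac{\sqrt{Kh}}n ,
\]
which is false.

\subsubsection*{Example 2}

The factor $w$ in front of $R^*$ has the right order, for every $n\ge2$. Let $p=2^d\ge4$, index the coordinates by $\mathbb F_2^d$, and put $\chi_a=((-1)^{a\cdot j})_{j\in\mathbb F_2^d}$. Let $x=0$ with probability $1-1/n$, and otherwise let $x=\sqrt n\,\zeta\chi_a$ with $a$ uniform. Then $\Sigma=I_p$. The collection consists of the null model and the sets of coordinates $\{j:c\cdot j=0\}$, $c\ne0$. It is commuting, $w=p-1$, and $R^*\le p$.

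With probability $\frac12(1-1/n)^{n-1}\ge1/(2e)$, exactly two observations are non-zero. Then $S=A+B$ with $A=\chi_a\chi_a^\top$ and $B=\chi_b\chi_b^\top$, and
\[
\frac{\hat\gamma_m^2}n=\|A_m\|^2+\|B_m\|^2-\frac2{n-1}\langle A_m,B_m\rangle .
\]
Therefore
\begin{equation}\label{eq:two}
\crit(m)-\|S\|^2=\|A_m-B_m\|^2-\frac4{n-1}\langle A_m,B_m\rangle .
\end{equation}
For $c=a+b$, or for any $c$ if $a=b$, we have $A_m=B_m\ne0$. So the null model is not selected. In any other model, $S_m$ has an eigenvalue at least $p/2$, and $L(m)\ge(p/2-1)^2\ge p^2/16$. Hence
\[
\E L(\hat m)\ge\frac{p^2}{32e}\ge\frac w{110}\left(R^*+\frac{\|\Sigma\|^2}{n^2}\right).
\]

\subsubsection*{Example 3}

Without commutation the theorem fails, even for two models. Take the lines of $\R^2$ spanned by $e_1$ and by $(3,1)^\top$. Let $x=3\sqrt n\,\zeta e_2$ with probability $n^{-2}$, and $x=\zeta e_1$ otherwise. Then $\Sigma=\operatorname{diag}(1-n^{-2},9/n)$, and the first line has risk at most $82/n^2$.

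With probability equivalent to $1/n$, exactly one observation lies along $e_2$. On this event, as $n\to\infty$, the pair $(\|S_m\|^2,\hat\gamma_m^2/n)$ tends to $(1,0)$ for the first line and to $(3.24,\,0.81)$ for the second. So $\crit(m)-\|S\|^2$ tends to $-1$ and to $-1.62$ respectively, and the second line is selected. Its squared bias tends to $0.19$. Hence $\E L(\hat m)\ge(0.19-o(1))/n$, while $R^*+\|\Sigma\|^2/n^2=O(n^{-2})$.

\subsubsection*{Example 4}

The form $\Pi_mS\Pi_m$ of the estimators matters: the theorem does not extend to all nested projections of the matrix space that preserve positivity. Keep the law of Example 2. For $0\le k\le d$, let $E_k\subset\mathbb F_2^d$ be spanned by the first $k$ basis vectors. In this example only, $A_k$ is the block-diagonal matrix that keeps the entries $A_{jj'}$ with $j+j'\in E_k$. The estimator $S_0$ has risk at most $p$.

When exactly two observations are non-zero, \eqref{eq:two} still holds. We have $\|A_k\|^2=\|B_k\|^2=p2^k$ and $\langle A_k,B_k\rangle=p2^k\1_{k\le\kappa}$, where $\kappa$ is the largest $k$ such that $a+b$ is orthogonal to $E_k$. So U.R.E.\ selects $\kappa$, and its loss is at least $p2^\kappa$. Since $\kappa=k$ with conditional probability $2^{-k-1}$ for $k<d$, the risk is at least $p\log_2p/(4e)$.

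\section{Appendix}

If $\Sigma=0$, then $x=0$ almost surely and the oracle inequalities are trivial. So we assume that $\Sigma\ne0$. We denote by $m^*$ a minimizer of $L$.

\medskip
\noindent\textbf{Proof of Proposition \ref{prop:det}.}

\begin{proof}
Expanding $\|\sum_i(U_i)_m\|^2$ gives
\begin{equation}\label{eq:diag}
\sum_i\|(U_i)_m\|^2=n^2\|Z_m\|^2-n(n-1)W_m .
\end{equation}
Since $(n-1)\hat\gamma_m^2=\sum_i\|(U_i)_m\|^2-n\|Z_m\|^2$, we get $\hat\gamma_m^2/n=\|Z_m\|^2-W_m$. Moreover, $\|S-S_m\|^2=\|S\|^2-\|\Sigma_m+Z_m\|^2$ and $\|\Sigma_m\|^2=\|\Sigma\|^2-b_m^2$. This proves \eqref{eq:crit}.

If $\Pi_l$ and $\Pi_m$ commute, then $\Sigma_l-\Sigma_m=(\Sigma-\Sigma_m)_l-(\Sigma-\Sigma_l)_m$. Hence
\[
\langle\Sigma_l-\Sigma_m,Z\rangle\le b_m\|Z_l\|+b_l\|Z_m\|\le\sqrt{L(l)L(m)} .
\]
Put $a=\min(1,\theta)$. From $\crit(\hat m)\le\crit(m^*)$ and $|W_m|\le\varepsilon L(m)+\Xi_\varepsilon$ we obtain
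\[
aL(\hat m)\le(1+\theta)L^*+2\sqrt{L(\hat m)L^*}+\frac a4\big(L(\hat m)+L^*\big)+2(1+\theta)\Xi_\varepsilon .
\]
We conclude with $2\sqrt{L(\hat m)L^*}\le\frac a4L(\hat m)+\frac4aL^*$.
\end{proof}

In the proofs of Propositions~\ref{prop:max}, \ref{prop:key} and~\ref{prop:sharp}, the nested models are numbered so that $\Pi_1\preceq\dots\preceq\Pi_M$, and we set $\Pi_0=0$. For $l\le m$ we then have $\|A_m-A_l\|^2=\|A_m\|^2-\|A_l\|^2$.

\medskip
\noindent\textbf{Proof of Proposition \ref{prop:max}.}

We first prove a weighted form of the inequality of Bhatia and Kittaneh \cite{BK} for the Schatten $4$-norms of the blocks of an operator. The method is real interpolation, which we write out.

\begin{lem}\label{lem:weights}
Let $(Q_I)$ be a finite family of projections of $\R^p$. Let $H\succeq0$ be an integrable random matrix, and let $\phi_I\ge0$ be random weights such that $\sum_I\phi_IQ_I\preceq NI_p$ almost surely, for a constant $N$. If $(H',\phi')$ is an independent copy of $(H,\phi)$, then
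\[
\E\sum_I\min(\phi_I,\phi_I')\,\langle Q_IHQ_I,H'\rangle\le N\|\E H\|^2 .
\]
\end{lem}

\begin{proof}
A square integrable random $p\times p$ matrix $K$ can be identified with the operator $a\mapsto Ka$ from $\R^p$ to $L^2(\Omega;\R^p)$, and every such operator arises in this way. Its singular values $s_j$ are the square roots of the eigenvalues of $\E K^\top K$, and its squared Hilbert--Schmidt norm is $\E\|K\|^2$. For $h>0$ put
\[
d_h(K)=\sum_j(s_j-h)_+^2=\min\big\{\E\|K-B\|^2:\ \E B^\top B\preceq h^2I_p\big\}.
\]
To check the second equality, test $K-B$ on the singular vectors of $K$ for the lower bound, and cut the singular values of $K$ at $h$ to attain it. Since $s^4=12\int_0^\infty(s-h)_+^2h\,dh$,
\begin{equation}\label{eq:interp}
\|\E K^\top K\|^2=12\int_0^\infty d_h(K)\,h\,dh .
\end{equation}

Take $K=H^{1/2}$ and $K_{I,r}=\1_{\phi_I>r}KQ_I$ for $r>0$. We have $\min(\phi_I,\phi'_I)=\int_0^\infty\1_{\phi_I>r}\1_{\phi_I'>r}\,dr$. By independence, the quantity to be bounded equals
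\[
\sum_I\int_0^\infty\|\E K_{I,r}^\top K_{I,r}\|^2\,dr .
\]
Fix $h$ and let $B$ attain $d_h(K)$. The matrix $\1_{\phi_I>r}BQ_I$ is admissible in the minimum defining $d_h(K_{I,r})$. Therefore
\[
\sum_I\int_0^\infty d_h(K_{I,r})\,dr\le\E\sum_I\phi_I\|(K-B)Q_I\|^2\le N\,\E\|K-B\|^2=Nd_h(K).
\]
Integrate against $12h\,dh$ and use \eqref{eq:interp} on both sides.
\end{proof}

\begin{proof}[Proof of the proposition]
Put $a_j=\|H_j\|^2$ and $\alpha_j=a_j-a_{j-1}=\|H_j-H_{j-1}\|^2$. For $1\le i\le j\le M$, define
\[
Q_{ij}=\Pi_j-\Pi_{i-1},\qquad\phi_{ij}=\frac{\alpha_i\alpha_j}{a_j^2}.
\]
Primes denote the same quantities for $H'$. On the range of $\Pi_l-\Pi_{l-1}$, the matrix $\sum\phi_{ij}Q_{ij}$ acts as the scalar $a_l\sum_{j\ge l}\alpha_j/a_j^2$. This scalar is at most $2$. Indeed, if $a_l>0$, then $\alpha_l/a_l^2\le1/a_l$, and $\alpha_j/a_j^2\le1/a_{j-1}-1/a_j$ for $j>l$. Lemma~\ref{lem:weights} gives
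\begin{equation}\label{eq:J}
\E J\le2\|\E H\|^2,\qquad\text{where } J=\sum_{i\le j}\min(\phi_{ij},\phi_{ij}')\langle Q_{ij}HQ_{ij},H'\rangle .
\end{equation}
All the terms of $J$ are non-negative. We now bound $J$ from below for each realization.

Put $f_j=\langle H_j,H_j'\rangle$ and $\mu_j=\min(\alpha_j,\alpha_j')$. Fix $m$ with $f=f_m>0$, and let $s=a_m+a_m'$. By orthogonality,
\[
|f_l-f_{l-1}|=|\langle H_l-H_{l-1},H'_l-H'_{l-1}\rangle|\le\sqrt{\alpha_l\alpha_l'}\le\sqrt{\mu_l(\alpha_l+\alpha_l')} .
\]
The Cauchy--Schwarz inequality then yields
\begin{equation}\label{eq:mass}
\sum_{l=i}^j\mu_l\ge\frac{(f_j-f_{i-1})^2}{s},\qquad1\le i\le j\le m .
\end{equation}
Let $i_0$ be the first index with $f_{i_0}>f/9$. Let $j_0$ be the last index in $\{1,\dots,m\}$ with $f_{j_0-1}<4f/9$. Both exist because $f_0=0$. We have $f_{i-1}\le f/9$ for $i\le i_0$, and $f_j\ge4f/9$ for $j_0\le j\le m$. In particular $i_0\le j_0$. For such $i$ and $j$, \eqref{eq:sqrt} and the triangle inequality give
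\[
\langle Q_{ij}HQ_{ij},H'\rangle=\|H^{1/2}(\Pi_j-\Pi_{i-1})H'^{1/2}\|^2\ge\big(\sqrt{f_j}-\sqrt{f_{i-1}}\big)^2\ge f/9 ,
\]
and we also have $\min(\phi_{ij},\phi_{ij}')\ge\mu_i\mu_j/s^2$. Using \eqref{eq:mass} twice,
\[
J\ge\frac f{9s^2}\Big(\sum_{i=1}^{i_0}\mu_i\Big)\Big(\sum_{j=j_0}^m\mu_j\Big)\ge\frac f{9s^2}\cdot\frac{(f/9)^2}s\cdot\frac{(5f/9)^2}s=\frac{25}{9^5}\,\frac{f^5}{s^4}.
\]
Since $J$ does not depend on $m$ and $2\cdot9^5/25<5000$, the result follows from \eqref{eq:J}.
\end{proof}

\noindent\textbf{Proof of Proposition \ref{prop:key}.}

For two matrices $A,B$ and $0<\eta\le1$, define
\[
\Delta_\eta(A,B)=\max_{m}\big(|\langle A_m,B_m\rangle|-\eta\|A_m\|^2-\eta\|B_m\|^2\big)_+ .
\]
Let $k=\lfloor n/2\rfloor\ge n/3$. Let $Y$ be the mean of $U_1,\dots,U_k$, and let $Y'$ be the mean of $U_{k+1},\dots,U_{2k}$. We need four lemmas. The first one reduces the problem to these two independent matrices.

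\begin{lem}\label{lem:split}
If $\eta\le1/8$, then $\E\,\Xi_{12\eta}\le2\,\E\Delta_\eta(Y,Y')$.
\end{lem}

\begin{proof}
Let $\operatorname{Av}$ denote the average over all permutations of the sample. Then $W_m=\operatorname{Av}\langle Y_m,Y_m'\rangle$, and by \eqref{eq:diag},
\[
\operatorname{Av}\|Y_m\|^2=\operatorname{Av}\|Y'_m\|^2=\frac nk\|Z_m\|^2-\frac{n-k}kW_m\le3\|Z_m\|^2+2|W_m| .
\]
Hence $|W_m|\le\operatorname{Av}\Delta_\eta(Y,Y')+6\eta\|Z_m\|^2+4\eta|W_m|$ for all $m$. So $\Xi_{12\eta}\le2\operatorname{Av}\Delta_\eta(Y,Y')$, and we take expectations.
\end{proof}

\begin{lem}\label{lem:grid}
Let $h>0$ and $h_j=h(1+\eta^2)^j$ for $j\ge0$. Let $\tau_j$ be the first $m$ such that $h_j<\|A_m\|^2\le h_{j+1}$, with $\tau_j=0$ if there is none. Then, for every $B$,
\[
\Delta_\eta(A,B)\le\frac h{4\eta}+\sum_{j\ge0}\frac{\langle A_{\tau_j},B\rangle^2}{2\eta h_j}.
\]
\end{lem}

\begin{proof}
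If $\|A_m\|^2\le h$, then $|\langle A_m,B_m\rangle|\le\eta\|B_m\|^2+h/(4\eta)$. Otherwise $h_j<\|A_m\|^2\le h_{j+1}$ for some $j$. Then $\tau_j\le m$ and $\|A_m-A_{\tau_j}\|^2\le\eta^2h_j\le\eta^2\|A_m\|^2$. Therefore
\[
|\langle A_m,B_m\rangle|\le\eta\|A_m\|\|B_m\|+|\langle A_{\tau_j},B\rangle|
\le\frac\eta2\big(\|A_m\|^2+\|B_m\|^2\big)+\frac{\eta h_j}2+\frac{\langle A_{\tau_j},B\rangle^2}{2\eta h_j},
\]
and we conclude with $h_j\le\|A_m\|^2$.
\end{proof}

The next lemma is a form of Matsaev's theorem on triangular truncation in the Schatten class of order $4$, see \cite{GK}. Its proof is the classical squaring trick of Cotlar.

\begin{lem}\label{lem:cotlar}
Let $H\succeq0$ be an integrable random matrix and let $\tau\in\{0,\dots,M\}$ be any random index. Then $\|\E H_\tau\|\le2\|\E H\|$.
\end{lem}

\begin{proof}
Let $(H',\tau')$ be an independent copy of $(H,\tau)$. The product $\langle H_\tau,H'_{\tau'}\rangle$ equals $\langle H_\tau,H'\rangle$ if $\tau\le\tau'$, and $\langle H,H'_{\tau'}\rangle$ otherwise. Both quantities are always non-negative, so the product is at most their sum. Taking expectations gives $\|\E H_\tau\|^2\le2\langle\E H_\tau,\E H\rangle$.
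\end{proof}

The last lemma turns the bound in probability \eqref{eq:hyp} into moment bounds for a decomposition of $x$, in the spirit of the Hoffmann-J{\o}rgensen inequality \cite[Chapter 6]{LT}. Put
\[
y=Px,\qquad z=P^\perp x,\qquad u=y\,\1_{\|y\|^2\le6n\rho},\qquad v=x-u,\qquad\Gamma=\E zz^\top,
\]
and define $y_i,z_i,u_i,v_i$ from $x_i$ in the same way.

\begin{lem}\label{lem:trunc}
Under \eqref{eq:hyp},
\[
\|\Gamma\|\le\rho,\qquad\E\|uu^\top-\E uu^\top\|^2\le36n\rho^2,\qquad\|\E vv^\top\|\le18\rho .
\]
\end{lem}

\begin{proof}
We have $\|PSP-\Sigma\|^2=\|\Sigma-P\Sigma P\|^2+\|PZP\|^2$. So $\|\Gamma\|\le\|\Sigma-P\Sigma P\|\le\rho$ and $\Prob(\|PZP\|>\rho)\le0.01$.

Let tildes denote an independent copy of the sample. For independent symmetric vectors $\xi_i$, L\'evy's inequality \cite[Proposition 2.3]{LT} states that $\Prob(\max_i\|\xi_i\|>r)\le2\Prob(\|\sum_i\xi_i\|>r)$. It gives
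\begin{equation}\label{eq:levy}
\Prob\Big(\max_i\|y_iy_i^\top-\tilde y_i\tilde y_i^\top\|>2n\rho\Big)\le0.04 .
\end{equation}
Now $\|\tilde y_1\|^4\le\|y_1y_1^\top-\tilde y_1\tilde y_1^\top\|^2+2\langle y_1,\tilde y_1\rangle^2$, and $\E\langle y_1,\tilde y_1\rangle^2=\|P\Sigma P\|^2\le n^2\rho^2$. By \eqref{eq:levy} and Markov's inequality, $\|\tilde y_1\|^4\le12n^2\rho^2$ with probability at least $1-0.04-1/4$. In particular, $\Prob(\|\tilde y_1\|^2\le4n\rho)\ge1/2$. Conditioning on the first $i$ such that $\|y_i\|^2>6n\rho$ and using \eqref{eq:levy} again, we find $\Prob(\max_i\|y_i\|^2>6n\rho)\le0.08$. Consequently,
\begin{equation}\label{eq:u}
\Prob\Big(\Big\|\frac1n\sum_iu_iu_i^\top-P\Sigma P\Big\|>\rho\Big)\le0.09 .
\end{equation}

Let $\xi_i=u_iu_i^\top-\tilde u_i\tilde u_i^\top$, $T=\sum_i\xi_i$ and $s^2=\E\|T\|^2=2n\,\E\|uu^\top-\E uu^\top\|^2$. By \eqref{eq:u}, $\Prob(\|T\|>2n\rho)\le0.18$. Since $\|\xi_i\|^2\le\|u_i\|^4+\|\tilde u_i\|^4\le72n^2\rho^2$,
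\[
\E\|T\|^4=\sum_i\E\|\xi_i\|^4+\sum_{i\ne j}\Big(\E\|\xi_i\|^2\,\E\|\xi_j\|^2+2\,\E\langle\xi_i,\xi_j\rangle^2\Big)\le72n^2\rho^2s^2+3s^4 .
\]
If $s^2>72n^2\rho^2$, the Paley--Zygmund inequality would give
\[
\Prob(\|T\|>2n\rho)\ge\Prob(\|T\|^2>s^2/18)\ge\tfrac14(17/18)^2>0.22 ,
\]
a contradiction. This proves the second bound.

By Chebyshev's inequality, $\|n^{-1}\sum_iu_iu_i^\top-\E uu^\top\|\le7\rho$ with probability at least $13/49>0.09$. Together with \eqref{eq:u}, this shows that
\[
\|\E(y-u)(y-u)^\top\|=\|P\Sigma P-\E uu^\top\|\le8\rho .
\]
The third bound follows from $vv^\top\preceq2(y-u)(y-u)^\top+2zz^\top$.
\end{proof}

\begin{proof}[Proof of the proposition]
\emph{Step 1: decomposition.} One of $u$ and $y-u$ is always zero, so $uv^\top=uz^\top$. Hence $Y=F+G+V$, where $G=D+D^\top$ and
\[
F=\frac1k\sum_{i\le k}(u_iu_i^\top-\E uu^\top)-\E vv^\top,\qquad
D=\frac1k\sum_{i\le k}(u_iz_i^\top-\E uz^\top),\qquad
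V=\frac1k\sum_{i\le k}v_iv_i^\top .
\]
Likewise $Y'=F'+G'+V'$. By Lemma~\ref{lem:trunc}, $\E\|F\|^2\le432\rho^2$ and $\|\E V\|\le18\rho$.

The matrices $G_m$ and $V_m$ cannot cancel each other. Indeed, $D=PDP^\perp$ and $\Pi_m$ commutes with $P$, so $PG_mP=P^\perp G_mP^\perp=0$. Since $V_m\succeq0$, \eqref{eq:pinch} gives
\[
\|V_m\|\le2\|PV_mP+P^\perp V_mP^\perp\|\le2\|G_m+V_m\| .
\]
Then $\|G_m\|\le3\|G_m+V_m\|$, and since $G_m+V_m=Y_m-F_m$,
\[
\|F_m\|^2+\|G_m\|^2+\|V_m\|^2\le26\|Y_m\|^2+27\|F\|^2 .
\]
Take $\eta=\varepsilon/936$. Expanding $\langle Y_m,Y_m'\rangle$ into nine terms, we obtain
\begin{equation}\label{eq:nine}
\Delta_{78\eta}(Y,Y')\le\sum_{A\in\{F,G,V\}}\ \sum_{B\in\{F',G',V'\}}\Delta_\eta(A,B)+81\eta\big(\|F\|^2+\|F'\|^2\big).
\end{equation}

\emph{Step 2: the terms with $F$ or $F'$.} For any $B$ we have $\Delta_\eta(F,B)\le\|F\|^2/(4\eta)$. So each of these five terms has expectation at most $108\rho^2/\eta$.

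\emph{Step 3: the term $(V,V')$.} For $f\ge0$ and $s>0$ we have $(f-\eta s)_+\le f^5/(\eta s)^4$. Proposition~\ref{prop:max} therefore gives $\E\Delta_\eta(V,V')\le5000\,\eta^{-4}(18\rho)^2$.

\emph{Step 4: the three remaining terms.} By symmetry, it suffices to bound $\E\Delta_\eta(A,G')$ for $A=V$ and $A=G$. Since $\|u\|^2\le6n\rho$ and $n/k\le3$, for every fixed symmetric matrix $B$,
\begin{equation}\label{eq:cross}
\E\langle B,G'\rangle^2\le\frac4k\E(u^\top Bz)^2\le72\rho\,\langle B^2,\Gamma\rangle,
\qquad
\E D^\top D\preceq\frac1k\E\big[\|u\|^2zz^\top\big]\preceq18\rho\,\Gamma .
\end{equation}
Apply Lemma~\ref{lem:grid} to $A$ with $h=\rho^2$. Fix $j$ and write $\tau=\tau_j$. We claim that
\begin{equation}\label{eq:claim}
\E\langle(A_\tau)^2,\Gamma\rangle\le36\rho^2\sqrt{h_{j+1}} .
\end{equation}
If $A=V$, then $(V_\tau)^2\preceq\|V_\tau\|V_\tau\preceq\sqrt{h_{j+1}}\,V_\tau$, and $\|\E V_\tau\|\le36\rho$ by Lemma~\ref{lem:cotlar}. This gives \eqref{eq:claim}. If $A=G$, then
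\[
(G_\tau)^2\preceq(G^2)_\tau=(DD^\top)_\tau+(D^\top D)_\tau .
\]
The range of $(DD^\top)_\tau$ lies in that of $P$, so this matrix is orthogonal to $\Gamma$. By Lemma~\ref{lem:cotlar} and \eqref{eq:cross}, $\|\E(D^\top D)_\tau\|\le36\rho^2$. As $\rho\le\sqrt{h_{j+1}}$, we obtain \eqref{eq:claim} again.

The matrix $A_{\tau_j}$ is independent of $G'$. So Lemma~\ref{lem:grid}, \eqref{eq:cross} and \eqref{eq:claim} give
\[
\E\Delta_\eta(A,G')\le\frac{\rho^2}{4\eta}+\frac{C\rho^3}\eta\sum_{j\ge0}\frac{\sqrt{h_{j+1}}}{h_j}
\le\frac{C\rho^2}{\eta}\sum_{j\ge0}(1+\eta^2)^{-j/2}\le\frac{C\rho^2}{\eta^3}.
\]

Inserting Steps 2 to 4 into \eqref{eq:nine} gives $\E\Delta_{78\eta}(Y,Y')\le C\eta^{-4}\rho^2$. Since $78\eta=\varepsilon/12\le1/8$, Lemma~\ref{lem:split} completes the proof.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{th:main}.}

\begin{proof}
A nested collection is commuting and has width $1$, so it is enough to prove the second statement. Cover $\mathcal M$ by $w$ nested subcollections. Suppose that $P$ commutes with all the $\Pi_m$ and that $(P,\rho)$ satisfies \eqref{eq:hyp}. Bound $\Xi_\varepsilon$ by the sum of the maxima over the subcollections. Propositions~\ref{prop:det} and~\ref{prop:key} then give
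\begin{equation}\label{eq:final}
\E L(\hat m)\le C_\theta\big(\E L^*+w\rho^2\big).
\end{equation}
We use two choices of $(P,\rho)$.

If $R^*<\infty$, let $P$ be the projection of a model with risk $R^*$, and let $\rho^2=100R^*+\|\Sigma\|^2/n^2$. Then \eqref{eq:hyp} follows from Markov's inequality.

If $\E L^*<\infty$, put $r^2=100\,\E L^*$, so that $\Prob(L^*>r^2)\le1/100$. In each subcollection that contains a model with $b_m\le r$, take the smallest such model. There is at least one such subcollection, because $L^*\le r^2$ with positive probability. Let $P$ be the product of the projections of the chosen models. In a basis diagonalizing all the $\Pi_m$, every entry of $\Sigma$ removed by $P$ is removed by one of the chosen models. So $\|\Sigma-P\Sigma P\|^2\le wr^2$. On the event $L^*\le r^2$ we have $b_{m^*}\le r$, hence $P\preceq\Pi_{m^*}$ and $\|PZP\|\le\|Z_{m^*}\|\le r$. Thus \eqref{eq:hyp} holds with
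\[
\rho^2=100(w+1)\,\E L^*+\|\Sigma\|^2/n^2 .
\]

Inserting the smaller of these values into \eqref{eq:final} proves the theorem.
\end{proof}

\noindent\textbf{Proof of Corollary \ref{cor:rate}.}

\begin{proof}
The null model has loss $\|\Sigma\|^2$. So, for every $m$,
\[
L^*\le b_m^2+\min(\|\Sigma\|^2,\|Z_m\|^2)\le b_m^2+\|\Sigma\|^{2-q}\|Z_m\|^q .
\]
By symmetrization and Jensen's inequality,
\[
\E\|Z_m\|^q\le\frac{2^q}{n^q}\,\E\Big(\sum_i\|\Pi_mx_i\|^4\Big)^{q/2}\le4n^{1-q}\,\E\|\Pi_mx\|^{2q}.
\]
The remainder of Theorem~\ref{th:main} is absorbed, because $\|\Sigma\|^2=b_m^2+\|\Sigma_m\|^2\le b_m^2+\|\Sigma\|^{2-q}\E\|\Pi_mx\|^{2q}$. Finally, if $\Pi_m=I_p$ for some $m$, then $L^*\le\min(\|\Sigma\|^2,\|Z\|^2)$. So $\E L^*\to0$ by the law of large numbers and dominated convergence.
\end{proof}

\noindent\textbf{Proof of Proposition \ref{prop:sharp}.}

\begin{proof}
Put $\eta=\varepsilon/90$, $h=\|\Phi\|_\op/n$ and $h_j=h(1+\eta^2)^j$. Let $\ell\ge1$ be the logarithm in the statement. For $a\ge0$, the number of indices $j$ with $h_j<a$ is at most
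\[
N(a)=1+2\eta^{-2}\log(1+a/h).
\]

First apply Lemma~\ref{lem:grid} to $(Y,Y')$. We have
\[
\E\big[\langle Y_{\tau_j},Y'\rangle^2\mid Y\big]\le3h\|Y_{\tau_j}\|^2\le6hh_j\1_{h_j<\|Y\|^2},
\]
and $\E\|Y\|^2\le3\tr\Phi/n$. Lemma~\ref{lem:split} and the concavity of $N$ give $\E\,\Xi_{12\eta}\le C\eta^{-3}h\ell$.

Next, group the models into blocks according to which of the intervals $[0,h]$ and $(h_j,h_{j+1}]$ contains $b_m^2$. The blocks consist of consecutive models, since $b_m$ is non-increasing. For $i\le i'$ in one block, $\|\Sigma_{i'}-\Sigma_i\|^2=b_i^2-b_{i'}^2\le h+\eta^2b_i^2$. Let $\mathcal G$ be the set of first and last elements of the blocks, and put
\[
\Xi'=\frac h\eta+\sum_{g\in\mathcal G}\frac{\langle\Sigma-\Sigma_g,Z\rangle^2}{4\eta b_g^2}.
\]
We have $|\mathcal G|\le2+2N(\|\Sigma\|^2)$ and $\E\langle\Sigma-\Sigma_g,Z\rangle^2\le hb_g^2$. So $\E\,\Xi'\le C\eta^{-3}h\ell$.

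Let $l<m$ lie in different blocks. Let $l'$ be the last element of the block of $l$, and let $m'$ be the first element of the block of $m$. Then
\[
\Sigma_m-\Sigma_l=(\Sigma_m-\Sigma_{m'})+(\Sigma_{l'}-\Sigma_l)+(\Sigma-\Sigma_{l'})-(\Sigma-\Sigma_{m'}).
\]
The first two terms are fixed by $A\mapsto A_m$ and have squared norm at most $h+\eta^2b_l^2$. Since $b_{l'},b_{m'}\le b_l$,
\begin{align*}
|\langle\Sigma_m-\Sigma_l,Z\rangle|&\le2(h+\eta^2b_l^2)^{1/2}\|Z_m\|+2\eta b_l^2+\Xi'-h/\eta\\
&\le3\eta\big(L(l)+L(m)\big)+\Xi' .
\end{align*}
The same bound holds for $l\le m$ in one block, where the left-hand side is at most $(h+\eta^2b_l^2)^{1/2}\|Z_m\|$.

Finally, \eqref{eq:crit} with $\theta=1$ and $\crit(\hat m)\le\crit(m^*)$ give
\[
(1-30\eta)L(\hat m)\le(1+30\eta)L^*+4\,\Xi_{12\eta}+2\,\Xi' .
\]
We take expectations and use $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon$.
\end{proof}

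\end{document}
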